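# Detecting the Suspended Hopf Map, and Other Maps of Spheres, without Univalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic proofs that $\pi_4(\mathbb S^3)$ is non-trivial rely on univalence. We ask which of its consequences they really need. We work in Martin-Löf type theory with function extensionality, pushouts and propositional truncations, but no universes. Assuming that $\Omega\mathbb S^3$ is connected, we show that the suspended Hopf map is constant if and only if the mod 2 Moore type with bottom cell in dimension 4 is contractible. Without this assumption, the map is non-constant as soon as the identity of $\mathbb S^6$ is not divisible by 2.

We then assume only that the identity of a sphere is never divisible by a prime. A class in $\pi_m(S^n)$, with $n\ge3$ odd and $m>n$, can be proved non-trivial from this if and only if its complex $e$-invariant is non-zero. Thus the generator of $\pi_4(S^3)$ is provably non-trivial, while that of $\pi_5(S^3)$ is not. If we also assume that maps $\mathbb S^k\to\mathbb S^n$ with $k<n$ are merely constant, every non-zero class in a simply connected finite complex becomes provably non-trivial. The independence results use models of type theory built from $E_\infty$-rings.

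## 1 Introduction

In Homotopy Type Theory (HoTT), spheres are higher inductive types, and homotopies between maps of spheres can be written down by path algebra. Showing that no homotopy exists is a different matter. Higher inductive types have a model in sets, where all spheres of positive dimension are contractible, so some further principle is needed. The usual one is univalence.

This division is visible in Ljungström and Mörtberg's treatment [LM] of Brunerie's theorem $\pi_4(\mathbb S^3)\cong\mathbb Z/2\mathbb Z$ [Bru16]. They show by explicit path algebra that twice the suspended Hopf map $\Sigma\,\mathsf{hopf}$ is constant. Together with basic facts about spheres, this leaves two possibilities: the group is $\mathbb Z/2\mathbb Z$, or it is trivial [LM, §6.4]. Their short argument does not exclude the second.

We take the second possibility seriously. What would a type theory in which $\Sigma\,\mathsf{hopf}$ is constant look like? More generally, once the most basic facts about spheres are granted, which maps can be shown to be non-constant with no further use of univalence?

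Let $\mathsf T$ be type theory with pushouts and no universes, as specified in Section 2. Each finite complex $Y$ determines a type $\overline Y$, and each homotopy class $\alpha$ determines a map $\overline\alpha$. As in [LM], $\equiv$ denotes the type of paths. We consider two families of axioms, indexed by external numerals:

$$\mathsf{Deg}_{p,n}:\quad \neg\sum_{f:\mathbb S^n\to_\star\mathbb S^n}(p\cdot f\equiv\mathsf{id})\qquad(p\text{ prime},\ n\ge1),$$

$$\mathsf{Conn}_{k,n}:\quad \prod_{f:\mathbb S^k\to_\star\mathbb S^n}\|f\equiv\mathsf{const}\|\qquad(0\le k<n).$$

We write $\mathsf{Deg}$ and $\mathsf{Conn}$ for the whole families. In HoTT they follow from the computation of $\pi_k(\mathbb S^n)$ for $k\le n$ [LM, §3]. Let $M_d=S^d\cup_2e^{d+1}$.

**Theorem A.**

1. $\mathsf T$ proves that if $\Sigma\,\mathsf{hopf}\equiv\mathsf{const}$, then $\overline{M_5}$ is contractible. In particular, $\mathsf T+\mathsf{Deg}_{2,6}$ proves $\Sigma\,\mathsf{hopf}\not\equiv\mathsf{const}$.
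2. $\mathsf T+\mathsf{Conn}_{1,3}$ proves that $\Sigma\,\mathsf{hopf}\equiv\mathsf{const}$ if and only if $\overline{M_4}$ is contractible.

The type $\overline{M_4}$ is contractible exactly when, for every pointed type $X$, the type of $\ell:\Omega^4X$ with $\ell\cdot\ell\equiv\mathsf{refl}$ is contractible. Part (2) is therefore a converse to the vanishing result of [LM]: a non-trivial 4-loop of order two in *any* type forces $\Sigma\,\mathsf{hopf}$ to be non-constant.

For other classes, the answer is governed by Adams' complex $e$-invariant $e(\alpha)\in\mathbb Q/\mathbb Z$ [Ada66]. We take it to be zero in even stems.

**Theorem B.** Let $n\ge3$ be odd, $m>n$ and $\alpha\in\pi_m(S^n)$. Then $\mathsf T+\mathsf{Deg}$ proves $\overline\alpha\not\equiv\mathsf{const}$ if and only if $e(\alpha)\ne0$.

Every class in a positive stable stem has a representative to which this applies. For instance, $\mathsf{Deg}$ detects $\eta$, $\nu$ and $\sigma$, but it does not detect $\eta^2$. Connectivity closes the gap.

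**Theorem C.** Let $Y$ be a simply connected finite complex and $0\ne\alpha\in\pi_m(Y)$. Then $\mathsf T+\mathsf{Deg}+\mathsf{Conn}$ proves $\overline\alpha\not\equiv\mathsf{const}$.

Both theorems come from a translation between models of $\mathsf T$ and $E_\infty$-rings. The translation also yields, for each prime $p$, a model in which the homotopy classes of pointed maps $\mathbb S^4\to\mathbb S^3$ form the group $\mathbb Z/p\mathbb Z$.

Synthetic homotopy theory has moved well beyond [LM]. Jack [Jac23] checked non-triviality by a computation in a cubical system, and Cagne [Cag26] obtained the Brunerie number from the James–Hopf map. The Adams spectral sequence has been used in HoTT to compute the first thirteen 2-primary stable stems [ASS]. All of this uses univalence, and we know of no earlier study of which such results survive its removal.

Our tools have classical sources:

- Section 3 starts from Steenrod's construction of $\mathrm{Sq}^2$, in the spirit of Boardman and Steer [BS67]. Its use of smash products of acyclic objects is inspired by Bousfield [Bou94].
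- The models of Section 4 adapt Toën's affinisation [Toë06] to ring spectra.
- Lemma 5.1 is a variation on Mandell's theorem [Man01], following Lurie [Lur11].
- The relation between $K$-theory cochains and $v_1$-periodic homotopy is due to Behrens and Rezk [BR20] and Kjaer [Kja19]. At odd primes, the presentation in Lemma 5.2 is due to van Nigtevecht [vN22].

**Outline.** Section 2 sets up the type theory and its semantics. Section 3 proves Theorem A. Section 4 reduces provability from $\mathsf{Deg}$ to a question about $E_\infty$-rings, and Section 5 proves Theorems B and C. Section 6 lists what remains open.

**Formalisation.** Nothing in this paper has been formalised. Our metatheory is classical, and we prove that derivations exist without exhibiting their terms.

## 2 Type theory without univalence

In this section we fix the theory and recall how to reason about it with $\infty$-categories.

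### 2.1 The theory and its models

The theory $\mathsf T$ is intensional Martin-Löf type theory with $0$, $1$, $\Sigma$-types, identity types, $\Pi$-types with $\eta$ and function extensionality, pushouts and propositional truncations.

**Definition 2.1.** A *model* is a locally cartesian closed $\infty$-category with finite colimits.

Finite colimits in a model are stable under pullback. We use two results about models.

- **Syntax gives models.** For any extension of $\mathsf T$ by closed axioms, the category of contexts localised at the equivalences is a small model. Its homotopy classes of maps are closed functions up to paths, and the type formers compute the corresponding limits, dependent products and colimits. Local cartesian closure is due to Kapulkin [Kap17]. Finite colimits come from the universal properties of $0$ and of pushout types; see [AP26, §5.5].
- **Presentable models interpret syntax.** Every presentable model interprets $\mathsf T$, compatibly with finite limits and colimits [LS20].

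To show that $\mathsf T$ proves $P\to P'$, it therefore suffices to find a point of $P'$ in the syntactic model of $\mathsf T+P$.

### 2.2 Finite complexes as types

In a model $\mathcal C$, put $\overline Y=\operatorname{colim}_Y1$ for a finite complex $Y$. This functor preserves finite colimits and finite products, and $\overline{S^n}=\mathbb S^n$. In particular, every classical homotopy between maps of finite complexes can be replayed in $\mathsf T$.

The map $\mathsf{hopf}$ of [LM] is, up to an equivalence of its source, the Hopf construction on $(x,y)\mapsto y-x$. Hopf constructions are built from products and pushouts, so they commute with the bar. Addition on $\mathbb S^1$ sends the 2-cell of the torus to the square with sides $p,q,p,q$ that exists for any two composable paths. The universal such square lies in the contractible type $\overline{[0,2]}$, so it agrees with the image of $(s,t)\mapsto s+t$.

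Hence $\Sigma\,\mathsf{hopf}$ agrees up to equivalences with $\overline\eta$, where $\eta:S^4\to S^3$ is the classical suspended Hopf map. We use $\overline\eta$ from now on.

**Remark 2.2.** The axiom $\mathsf{Conn}_{1,3}$ already follows from univalence for propositions. Given a univalent type $\mathsf{Prop}$ containing the truncations, the types $(\mathsf{north}\equiv x)\to\mathsf{Prop}$ form a family of sets over $\mathbb S^3$. By sphere induction, it has a section whose value at $\mathsf{north}$ is $\ell\mapsto\|\ell\equiv\mathsf{refl}\|$. By path induction, all the propositions in this section hold.

### 2.3 The ring of a model

Let $\mathcal C$ be a small model. Then $\mathrm{Ind}(\mathcal C)$ is presentable and cartesian closed. The bar extends to a functor from all spaces to $\mathrm{Ind}(\mathcal C)$ preserving colimits and finite products.

The stabilisation of $\mathrm{Ind}(\mathcal C)$ is symmetric monoidal, and so is the functor $\Sigma^\infty_+$ [Lur17, §4.8.2]. Let $R_{\mathcal C}$ be the endomorphism $E_\infty$-ring of the unit $\mathbf 1$. Since objects of $\mathcal C$ are compact,

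$$\pi_kR_{\mathcal C}=\operatorname{colim}_n\,[\mathbb S^{n+k},\mathbb S^n]. \tag{1}$$

Here brackets denote pointed homotopy classes in $\mathcal C$. We write $\mathbf S$ for the sphere spectrum.

## 3 When the suspended Hopf map is constant

Classically, $\eta$ is detected by $\mathrm{Sq}^2$. Without univalence we do not know the homotopy groups of Eilenberg–MacLane types, so we first extract the part of this argument that only involves the diagonal.

### 3.1 A functorial form of $\mathrm{Sq}^2$

Let $X$ be a pointed object of a presentable cartesian closed $\infty$-category. We also write $X$ for its suspension spectrum. Let $\mathbb Z$ act on $X\wedge X$ through the swap $\tau$, and put

$$\Psi X=(X\wedge X)_{h\mathbb Z}=\operatorname{cofib}(1-\tau).$$

The diagonal is equivariant, so it induces a map $X\wedge S^1_+\to\Psi X$. Stably, $S^1_+\simeq S^0\vee S^1$. Let $\delta:\Sigma X\to\Psi X$ be the restriction to the second summand, and define

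$$QX=\operatorname{cofib}(\delta).$$

The functor $Q$ sends the point to zero. It commutes with functors that preserve colimits and finite products.

In spaces, $\tau$ has degree $-1$ on $S^3\wedge S^3$, so $\Psi S^3=\Sigma^6\mathbf S/2$. The spectrum $\Psi S^4$ is 7-connected. Thus $\delta$ is null for both spheres. We obtain a retraction $r:QS^3\to\Sigma^6\mathbf S/2$ and a section $s:S^6\to QS^4$ of the map $QS^4\to\Sigma^2S^4$.

**Lemma 3.1.** The composite $r\circ Q\eta\circ s:S^6\to\Sigma^6\mathbf S/2$ is the inclusion of the bottom cell.

*Proof.* We use mod 2 cohomology. The maps $r$ and $s$ are isomorphisms on $H^6$, and $\pi_6(\Sigma^6\mathbf S/2)=\mathbb Z/2$. So it suffices to show that $Q\eta$ is injective on $H^6$.

Let $D$ be the cofibre of $\eta$, and let $\iota$ generate $H^3(D)$. Taking cofibres of the maps induced by $\eta$ gives a cofibre sequence

$$\Sigma D\longrightarrow\Psi S^3/\Psi S^4\longrightarrow QS^3/QS^4,$$

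and $\delta:\Sigma D\to\Psi D$ factors through its first map. By the construction of the Steenrod squares [Hat02, §4.L], the external square of $\iota$ in $H^6(\Psi D)$ pulls back along $\delta$ to $\Sigma\,\mathrm{Sq}^2\iota\ne0$.

Hence $H^6(\Psi S^3/\Psi S^4)=\mathbb F_2$ injects into $H^6(\Sigma D)$. Since $H^5(\Sigma D)=0$, we get $H^6(QS^3/QS^4)=0$, as required. ∎

### 3.2 Inverting 2

For the rest of this section, $\mathcal C$ is a small model in which $\overline\eta$ is null. Call a space $X$ *acyclic* if $\overline X\simeq1$ in $\mathrm{Ind}(\mathcal C)$. The source of a map of spaces is the colimit of its fibres, so the bar inverts maps with acyclic fibres.

**Lemma 3.2.** There is an $n_0$ with the following property. Let $X$ be a simply connected space whose reduced homology groups are finite 2-groups. Then $\overline X$ lies in $\mathcal C$, and $X$ is acyclic if it is $n_0$-connected.

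*Proof.* As $\overline\eta$ is null, so is $Q\overline\eta$. By Lemma 3.1, the map $\mathbf 1\to\mathbf 1/2$ is null, so $2$ is a unit in $\pi_0R_{\mathcal C}$. By (1), there is an $n_0\ge3$ such that the degree 2 map of $\mathbb S^k$ is an equivalence for all $k\ge n_0$. Thus the Moore space $M(H,k)$ is acyclic for every finite abelian 2-group $H$ and every $k\ge n_0$.

Take a homology decomposition $X=\operatorname{colim}X_k$ [Hat02, §4.H]. Each $X_k$ is finite and is the cofibre of a map $M(H_kX,k-1)\to X_{k-1}$. It follows that $\overline X\simeq\overline{X_{n_0}}$, which gives both claims. ∎

### 3.3 Descending to dimension four

So far we have used only products and colimits. We now use dependent types to lower the dimension.

Let $\mathcal P$ be the $\infty$-category of presheaves of spaces on $\mathcal C$. We regard spaces as constant presheaves and objects of $\mathcal C$ as representable ones. There is a natural map $X\to\overline X$, the unit of the reflection of $\mathcal P$ onto $\mathrm{Ind}(\mathcal C)$. Define

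$$F=\operatorname{fib}(S^3\to\mathbb S^3)\in\mathcal P.$$

Since $\overline\eta$ is null, $\eta$ factors as $S^4\to F\to S^3$.

For $y\in S^3$, let $G_y\in\mathcal C$ be the type of paths from $y$ to the base point of $\mathbb S^3$. Then $F=\operatorname{colim}_yG_y$ in $\mathcal P$. In $\mathcal C$, the same colimit is the pullback of $\operatorname{colim}_y1=\mathbb S^3$ along the base point, so it is $1$.

Fix $d\in\{4,5\}$ and put $K_d=K(\mathbb F_2,d)$. By Lemma 3.2, $N=\overline{K_d}$ lies in $\mathcal C$. The space $K_d$ is a simplicial $\mathbb F_2$-vector space, and the bar preserves products. So $K_d\to N$ underlies a map

$$\phi:\Sigma^dH\mathbb F_2\to\mathbf N$$

of presheaves of connective $H\mathbb F_2$-modules, with $\Omega^\infty\mathbf N=N$.

**Lemma 3.3.**

1. For every pointed presheaf $X$, we have $[F\wedge X,\mathbf N]=0$.
2. If $\mathcal C$ satisfies $\mathsf{Conn}_{1,3}$, then $[F\wedge F,\Sigma\mathbf N]=0$.

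*Proof.* For $U\in\mathcal C$, we have

$$\mathrm{Map}(F\times U,N)=\lim_y\mathrm{Map}_{\mathcal C}(G_y\times U,N)=\mathrm{Map}_{\mathcal C}(U,N).$$

So the presheaf of pointed maps from $F$ to $N$ is contractible, which proves (1).

For (2), put $BN=\Omega^\infty\Sigma\mathbf N$, and let $E$ be the presheaf of pointed maps from $F$ to $BN$. It is a group object with trivial loop object, hence a presheaf of sets. We must show that every pointed map $c:F\to E$ is zero.

Say that a presheaf has *representable diagonal* if, for any two maps into it from a representable, the presheaf of paths between them is representable. The presheaf $BN$ has this property, since it is objectwise connected and $\Omega BN=N$. The property is closed under finite limits. It is also closed under exponentiation by objects of $\mathcal C$, because the Yoneda embedding preserves dependent products. Since $E$ is the fibre of $\lim_y(BN)^{G_y}\to BN$, it has representable diagonal.

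Now restrict $c$ along $\Omega\mathbb S^3=G_\star\to F$. The locus where it vanishes is a subobject of $\Omega\mathbb S^3$ in $\mathcal C$, and it contains $\mathsf{refl}$. By $\mathsf{Conn}_{1,3}$, it is everything. As $S^3$ is connected, $G_\star\to F$ is objectwise surjective on components. So $c=0$. ∎

**Proposition 3.4.** Suppose that $d=5$, or that $d=4$ and $\mathcal C$ satisfies $\mathsf{Conn}_{1,3}$. Then $K_d$ is acyclic.

*Proof.* Let $W$ be the pushout of $F\wedge S^3\leftarrow F\wedge F\to S^3\wedge F$. The swap acts on $W$, and the maps $F\wedge F\to W\to S^3\wedge S^3$ are equivariant. Put

$$Z=\operatorname{cofib}\big(\Sigma F\xrightarrow{\ \delta\ }\Psi F\to W_{h\mathbb Z}\big).$$

Then $Q\eta$ factors as $QS^4\to QF\to Z\to QS^3$.

There are cofibre sequences

$$\Sigma^3F\vee\Sigma^3F\to W\to\Sigma F\wedge F,\qquad W\to W_{h\mathbb Z}\to\Sigma W,\qquad W_{h\mathbb Z}\to Z\to\Sigma^2F.$$

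So $Z$ is a finite extension of spectra $\Sigma^aF$ with $a\ge2$ and $\Sigma^bF\wedge F$ with $b\ge1$. None of these has a non-zero map to $\Sigma^{6-d}\mathbf N$. This is Lemma 3.3(2) when $b=1$ and $d=4$, and Lemma 3.3(1) in all other cases. Hence $[Z,\Sigma^{6-d}\mathbf N]=0$, and the composite

$$S^6\xrightarrow{s}QS^4\xrightarrow{Q\eta}QS^3\xrightarrow{r}\Sigma^6\mathbf S/2\to\Sigma^6H\mathbb F_2\xrightarrow{\phi}\Sigma^{6-d}\mathbf N$$

is null.

By Lemma 3.1, this composite is the image of the fundamental class under $\phi$. That image determines the module map $\phi$, so $\phi$ is null. Thus the unit $K_d\to\overline{K_d}$ is null. By adjunction, so is the identity of $\overline{K_d}$. ∎

*Proof of Theorem A.* Work in the syntactic model of $\mathsf T+(\overline\eta\equiv\mathsf{const})$ with $d=5$, or in that of its extension by $\mathsf{Conn}_{1,3}$ with $d=4$. By Proposition 3.4, $K_d$ is acyclic.

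The map $*\to K(\mathbb F_2,k+1)$ has fibre $K(\mathbb F_2,k)$, so $K(\mathbb F_2,k)$ is acyclic for all $k\ge d$. The Postnikov truncation $\tau_{\le n_0}M_d$ is built from these spaces by finitely many fibrations, so it is acyclic. The fibre of $M_d\to\tau_{\le n_0}M_d$ is acyclic by Lemma 3.2. Hence $\overline{M_d}$ is contractible.

If $\overline{M_5}$ is contractible, the cofibre sequence $\overline{M_5}\to\mathbb S^6\to\mathbb S^6$ shows that the degree 2 map of $\mathbb S^6$ is an equivalence. Its inverse contradicts $\mathsf{Deg}_{2,6}$. For the converse in (2), the relation $2\eta=0$ implies that $\eta$ factors through $M_4$. ∎

The implication in (1) cannot be reversed. In the model of 4-truncated spaces, $\overline{M_5}$ is contractible and $\overline\eta$ is not null.

## 4 Models from commutative ring spectra

We now show that provability from $\mathsf{Deg}$ is decided by $E_\infty$-rings. Throughout, $Y$ is a connected pointed finite complex and $m\ge1$.

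**Definition 4.1.** For an $E_\infty$-ring $A$, put

$$Y(A)=\mathrm{Map}_{\mathrm{CAlg}}(\mathbf S^Y,A)\simeq\mathrm{Map}_{\mathrm{CAlg}_A}(A^Y,A).$$

Evaluation at points gives a natural map $Y\to Y(A)$. A class $\alpha\in\pi_m(Y)$ is *$A$-null* if its image in $\pi_mY(A)$ is zero.

The functor $A\mapsto Y(A)$ preserves limits. If $\alpha$ is $A$-null and there is a ring map $A\to B$, then $\alpha$ is $B$-null.

**Lemma 4.2.** If $\overline\alpha$ is null in a small model $\mathcal C$, then $\alpha$ is $R_{\mathcal C}$-null.

*Proof.* Write $R=R_{\mathcal C}$. The diagonal makes each $X\in\mathcal C$ a cocommutative coalgebra. So the mapping spectra $\mathcal O(X)=\operatorname{map}(\Sigma^\infty_+X,\mathbf 1)$ define a functor $\mathcal C^{\mathrm{op}}\to\mathrm{CAlg}$.

This functor takes finite colimits to limits, so $\mathcal O(\overline Y)=R^Y$. Hence $Y\to Y(R)$ factors as

$$Y\to\mathrm{Map}_{\mathcal C}(1,\overline Y)\to\mathrm{Map}_{\mathrm{CAlg}}(R^Y,R)\to Y(R),$$

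and $\alpha$ vanishes after the first map. ∎

In the other direction, we construct a model in which $\overline Y$ is the base point component of $Y(-)$. The construction works because tensor products commute with finite limits.

**Proposition 4.3 (The model of a ring).** For every $A$ and $Y$, there is a presentable model $\mathcal C$ such that:

1. $\mathrm{Map}_{\mathcal C}(1,\overline Y)$ is equivalent, under $Y$, to the base point component of $Y(A)$;
2. if the prime $p$ is not a unit in $\pi_0A$, then $\mathcal C$ satisfies $\mathsf{Deg}_{p,n}$ for all $n$.

*Proof.* For $y\in Y$, let $A_y$ denote $A$ viewed as an $A^Y$-algebra by evaluation at $y$. Put $P_y=A_y\otimes_{A^Y}A_\star$. This $A$-algebra corepresents the functor sending $B$ to the space of paths from $y$ to $\star$ in $Y(B)$. Since $Y$ is connected, each $P_y$ is equivalent to $P_\star$.

Let $\mathcal I$ be the full subcategory of $A$-algebras on the tensor powers $P_\star^{\otimes k}$, $k\ge0$. Its initial object is $A$, and every object admits a map to $A$. Let $\mathcal E$ be the $\infty$-category of functors from $\mathcal I$ to spaces, and write $h_B$ for the functor corepresented by $B$. Define

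$$F=\operatorname{fib}\big(Y\to Y(-)\big)=\operatorname{colim}_yh_{P_y}\in\mathcal E.$$

Call a map *local* if it is right orthogonal to all projections $F\times U\to U$. Let $\mathcal C\subseteq\mathcal E$ consist of the objects $X$ for which $X\to1$ is local. This is the nullification modality of [RSS20]. It is an accessible reflective subcategory, with reflector $L$, and $\overline Y=LY$.

The projections $F\times U\to U$ are stable under pullback, so dependent products preserve local maps. Maps between objects of $\mathcal C$ are local, and local maps compose. Thus $\mathcal C$ is closed under dependent products, and it is a presentable model.

Let $\Phi$ be any functor from $A$-algebras to spaces that preserves finite limits. We claim that its restriction to $\mathcal I$ lies in $\mathcal C$. For $B\in\mathcal I$, finiteness of $Y$ gives

$$\lim_y\,(P_y\otimes_AB)=\lim_y\,(A_y\otimes_{A^Y}B)=A^Y\otimes_{A^Y}B=B.$$

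Therefore

$$\mathrm{Map}(F\times h_B,\Phi)=\lim_y\Phi(P_y\otimes_AB)=\Phi(B),$$

which proves the claim.

In particular, $Y(-)$ lies in $\mathcal C$. Since $F$ is pointed, so does its subfunctor $Y(-)_0$ of base point components. The pullback of $Y\to Y(-)_0$ to any $h_B$ is equivalent to the projection $F\times h_B\to h_B$. So $L$ inverts this map, and $\overline Y=Y(-)_0$. Global points are values at $A$, which proves (1).

For (2), apply the claim to $\Phi(B)=\Omega^\infty\Sigma^nB$. The unit $S^n\to\Phi$ then extends over $\mathbb S^n$. It induces a homomorphism $[\mathbb S^n,\mathbb S^n]\to\pi_0A$ taking $\mathsf{id}$ to $1$. So the object $\sum_f(p\cdot f\equiv\mathsf{id})$ is empty at $A$.

Every object of $\mathcal I$ maps to $A$, so this object is the empty functor. It is therefore initial in $\mathcal C$, and $\mathsf{Deg}_{p,n}$ holds. ∎

**Theorem 4.4 (Provability in terms of rings).** For $\alpha\in\pi_m(Y)$, the following are equivalent.

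1. $\mathsf T+\mathsf{Deg}$ does not prove $\overline\alpha\not\equiv\mathsf{const}$.
2. The class $\alpha$ is $A$-null for some $E_\infty$-ring $A$ such that no prime is a unit in $\pi_0A$.

*Proof.* Given (1), the theory $\mathsf T+\mathsf{Deg}+(\overline\alpha\equiv\mathsf{const})$ is consistent. Let $\mathcal C$ be its syntactic model. By formula (1) of §2.3, no prime is a unit in $\pi_0R_{\mathcal C}$. By Lemma 4.2, $\alpha$ is $R_{\mathcal C}$-null.

Given (2), the model of Proposition 4.3 satisfies $\mathsf{Deg}$ and makes $\overline\alpha$ null. Its initial object has no global point, so (1) follows. ∎

## 5 Provable non-triviality

It remains to understand $A$-null classes. We treat algebras over $\mathbb F_p$ and over $K$-theory, and then reduce the general case to these.

### 5.1 Ordinary cohomology

**Lemma 5.1.** Let $A$ be a non-zero $E_\infty$-$\mathbb F_p$-algebra, not necessarily connective, and let $Y$ be a simply connected finite complex. If $\alpha\in\pi_m(Y)$ is $A$-null, then $\alpha$ vanishes in $\pi_m(Y)\otimes\mathbb Z_p$.

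*Proof.* Call a space *$p$-finite* if it has finitely many components and finitely many non-zero homotopy groups, all finite $p$-groups. Suppose that $\alpha$ does not vanish in $\pi_m(Y)\otimes\mathbb Z_p$. This group is $\pi_m$ of the $p$-completion, so there is a map $Y\to Y'$ to a $p$-finite space under which $\alpha$ remains non-zero [BK72].

By convergence of the Eilenberg–Moore spectral sequence [Dwy74], mod $p$ cochains take finite limits of $p$-finite spaces to colimits of algebras. So the functor

$$\Phi(X)=\mathrm{Map}_{\mathrm{CAlg}_{\mathbb F_p}}(\mathbb F_p^X,A)$$

on $p$-finite spaces is left exact. It is therefore a filtered colimit of functors $\mathrm{Map}(X_i,-)$. Since $A\ne0$, the space $\Phi(\varnothing)$ is empty, so every $X_i$ is non-empty.

By the Yoneda lemma, the natural map $Y'\to\Phi(Y')$ is the colimit of the inclusions of constant maps $Y'\to\mathrm{Map}(X_i,Y')$. Each of these has a retraction, so $\alpha$ is non-zero in $\pi_m\Phi(Y')$. But $Y\to\Phi(Y')$ factors through $Y(A)$, a contradiction. ∎

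*Proof of Theorem C.* Suppose that $\mathsf T+\mathsf{Deg}+\mathsf{Conn}+(\overline\alpha\equiv\mathsf{const})$ is consistent. If a consistent theory does not prove $\neg P$, we may consistently add $P$ as an axiom. Iterating, we obtain a consistent extension in which, for every closed type $P$, either $P$ or $\neg P$ has a closed term. In this extension, a closed term of $\|P\|$ yields one of $P$.

Let $R$ be the ring of its syntactic model. By $\mathsf{Conn}$ and (1), $R$ is connective. By $\mathsf{Deg}$, we get $\pi_0(\mathbb F_p\otimes R)=\pi_0(R)/p\ne0$ for every $p$.

By Lemmas 4.2 and 5.1, $\alpha$ vanishes in $\pi_m(Y)\otimes\mathbb Z_p$ for every $p$. As $\pi_m(Y)$ is finitely generated, $\alpha=0$. ∎

### 5.2 $K$-theory

Fix a prime $p$, and let $K$ be $p$-complete complex $K$-theory. In this subsection, a *$K$-algebra* is a $p$-complete $E_\infty$-algebra over $K$. We use the following results of McClure [BMMS86, Ch. IX]; see also [Bou96, BF15].

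- For a $K$-algebra $B$, the ring $\pi_0B$ is naturally a $\delta$-ring. We write its operation as $\theta$, and its Frobenius lift as $\psi(b)=b^p+p\theta(b)$.
- Viewing $\pi_1B$ inside $\pi_0B^{S^1}$ gives an additive operation $\theta$ on $\pi_1B$, with $\theta(bx)=\psi(b)\theta(x)$.
- For $B=K^X$ with $X$ finite, $p\theta$ is the Adams operation $\psi^p$ on $\widetilde K^{-1}(X)=\widetilde K^0(\Sigma X)$.
- The homotopy of the free $K$-algebra $K\{x\}$ on a class of degree 1 is the completed exterior algebra over $K_*$ on $x,\theta x,\theta^2x,\dots$.

In particular, a generator $x_j$ of $\widetilde K^{-1}(S^{2j+1})$ satisfies $\theta x_j=p^jx_j$. Let $n=2k+1$ with $k\ge1$.

**Lemma 5.2.** The $K$-algebra $K^{S^n}$ is the pushout of $K\leftarrow K\{y\}\to K\{x\}$, where the two maps send $y$ to $0$ and to $\theta x-p^kx$. Consequently, there is a fibre sequence, natural in the $K$-algebra $B$,

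$$S^n(B)\longrightarrow\Omega^{\infty+1}B\xrightarrow{\ \theta-p^k\ }\Omega^{\infty+1}B .$$

*Proof.* Modulo $p$, the second map sends $\theta^iy$ to $\theta^{i+1}x$. So $K\{x\}$ is free over $K\{y\}$ on $1$ and $x$, and the pushout is free over $K$ on $1$ and $x$.

The relation $\theta x_k=p^kx_k$ gives a map from the pushout to $K^{S^n}$ with $x\mapsto x_k$. It takes a basis to a basis. Mapping the pushout into $B$ gives the fibre sequence. ∎

**Lemma 5.3.** For $m>n$, the group $\pi_mS^n(K)$ is $\mathbb Z/p^k$ if $m$ is even and zero if $m$ is odd. For every non-zero $K$-algebra $B$, the map $\pi_mS^n(K)\to\pi_mS^n(B)$ is injective.

*Proof.* The group $\pi_{2j+1}\Omega^{\infty+1}B$ consists of the classes $bx_j\in\pi_1B^{S^{2j+1}}$ with $b\in\pi_0B$. On it, $\theta-p^k$ acts by

$$b\longmapsto p^j\psi(b)-p^kb. \tag{2}$$

For $B=K$, this is multiplication by $p^j-p^k$ on $\mathbb Z_p$, and the even homotopy groups of $\Omega^{\infty+1}K$ vanish. The long exact sequence gives the first claim. It also shows that $S^n(K)$ is connected, so the choice of base point is immaterial.

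Let $m=2j>n$, so that $j>k$. The cokernel of (2) is a subgroup of $\pi_mS^n(B)$, and it maps onto $\pi_0(B)/p^k$. So it suffices to show that $\mathbb Z/p^k\to\pi_0(B)/p^k$ is injective.

As $B$ is non-zero and $p$-complete, $\pi_0B$ maps to a perfect field $\kappa$ of characteristic $p$. A ring map from a $\delta$-ring to $\kappa$ lifts to the Witt vectors $W(\kappa)$ [Joy85]. Since $\mathbb Z/p^k$ injects into $W(\kappa)/p^k$, we are done. ∎

**Proposition 5.4.** Let $m>n$ and $\alpha\in\pi_m(S^n)$, and let $B$ be a non-zero $K$-algebra. Then $\alpha$ is $B$-null if and only if the $p$-primary part of $e(\alpha)$ is zero.

*Proof.* By Lemma 5.3, we may assume that $B=K$ and $m=2j$. Let $C$ be the cofibre of $\alpha$. The class $\alpha$ is $K$-null exactly when $S^n\to S^n(K)$ extends over $C$.

A map $X\to S^n(K)$ is the same as an algebra map $K^{S^n}\to K^X$. So an extension is a section of the restriction $K^C\to K^{S^n}$.

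A section exists exactly when $x_k$ lifts to a class $x'\in\widetilde K^{-1}(C)$ with $\theta x'=p^kx'$. Indeed, a section provides such a class. Conversely, by Lemma 5.2, such a class defines a map $K^{S^n}\to K^C$. Its composite with the restriction fixes $x_k$ and is therefore an equivalence.

The group $\widetilde K^0(\Sigma C)$ is free on an integral lift $\tilde x$ of $x_k$ and a class $z$ from the top cell. We have $\psi^pz=p^{j+1}z$ and, by the definition of the $e$-invariant [Ada66, §7],

$$\psi^p\tilde x=p^{k+1}\tilde x+e\,(p^{k+1}-p^{j+1})z,$$

where $e\in\mathbb Q$ represents $\pm e(\alpha)$. For $x'=\tilde x+az$ with $a\in\mathbb Z_p$, this gives

$$\psi^px'-p^{k+1}x'=(e-a)(p^{k+1}-p^{j+1})z.$$

The right-hand side vanishes for some $a$ exactly when $e$ is $p$-integral. ∎

### 5.3 The classification

We need two theorems about the Morava $K$-theories $K(h)$ at $p$.

- **Hahn** [Hah16, Theorem 1.1]. A $K(h)$-acyclic $E_\infty$-ring is $K(h+1)$-acyclic.
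- **Hopkins–Smith** [HS98, Theorem 3]. A $p$-local ring spectrum that is acyclic for $H\mathbb Q$, for $H\mathbb F_p$ and for every $K(h)$ with $h\ge1$ is zero.

*Proof of Theorem B.* Suppose that $e(\alpha)=0$. By Proposition 5.4, $\alpha$ is $KU_p$-null for every $p$. It is therefore null over $A=\prod_pKU_p$. No prime is a unit in $\pi_0A$, so Theorem 4.4 shows that $\overline\alpha\not\equiv\mathsf{const}$ is not provable.

Now suppose that $e(\alpha)$ has non-zero $p$-primary part, and that $\alpha$ is $A$-null. By Theorem 4.4, it suffices to show that $p$ is a unit in $\pi_0A$.

The class $\alpha$ is null over $(KU\otimes A)^\wedge_p$, so this algebra is zero by Proposition 5.4. Thus $A$ is $K(1)$-acyclic, and by Hahn's theorem it is $K(h)$-acyclic for all $h\ge1$. Since $e$ is a homomorphism, $\alpha$ is non-zero in $\pi_m(S^n)\otimes\mathbb Z_p$. Lemma 5.1 then gives $\mathbb F_p\otimes A=0$.

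The ring spectrum $A\otimes\mathrm{End}(\mathbf S/p)$ is $p$-local and rationally trivial, so it is zero by the Hopkins–Smith theorem. Its module $A/p$ is then zero, which says that $p$ is a unit. ∎

We end by returning to the group we started with.

**Corollary 5.5.** For each prime $p$, there is a model of $\mathsf T$ in which

$$[\mathbb S^4,\mathbb S^3]\cong\mathbb Z/p\mathbb Z\qquad\text{and}\qquad[\mathbb S^5,\mathbb S^3]=0.$$

In this model, $\Sigma\,\mathsf{hopf}$ is null if and only if $p$ is odd.

*Proof.* Apply Proposition 4.3 to $Y=S^3$ and $A=KU_p$. The groups are given by Lemma 5.3. The last claim follows from Proposition 5.4, since $e(\eta)=1/2$. ∎

## 6 Conclusion

The stand-alone argument of [LM] lacked a proof that $\Sigma\,\mathsf{hopf}$ is non-constant. Theorem A shows that this step needs no univalence beyond what goes into the computation of $\pi_6(\mathbb S^6)$. Theorem B shows that this is special: the analogous statement for the generator of $\pi_5(S^3)$ does not follow from all of $\mathsf{Deg}$.

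We leave several questions open.

- We do not know whether $\mathsf{Conn}_{1,3}$ can be removed from Theorem A(2). It is used only in Lemma 3.3(2).
- The independence in Theorem B concerns $\mathsf{Deg}$, in a theory without universes. Assuming isomorphisms $\pi_n(\mathbb S^n)\cong\mathbb Z$ is stronger, and we do not know whether this alone gives the conclusion of Theorem C.
- Theorem 4.4 applies to even spheres and to all connected finite complexes, but we have evaluated its criterion only for odd spheres.

It would also be interesting to turn Section 3 into an explicit term and check it in Cubical Agda.
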